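\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{aspt}{Assumption}[section]

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\phat{\hat{p}}
\def\qhat{\hat{q}}
\def\Fhat{\widehat{F}}
\def\nuhat{\hat{\nu}}
\def\abar{\bar{\alpha}}
\def\calH{\mathcal{H}}
\def\calR{\mathcal{R}}
\def\Otilde{\widetilde{O}}
\def\dd{\mathsf{d}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{When does the inertia update resolve memorization?\\ Exact rates and necessity of the manifold hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion model driven by the empirical score returns its training data. Lyu, Nguyen, Qian and Tong showed that one final denoising step, the inertia update, overcomes this when the data have a smooth density on a smooth manifold. We determine for which distributions it does so, and at what rate. We assume only that balls of radius $r$ have mass of order $r^d$ for some real $d>2$, so that memorization has Wasserstein-1 error of order $n^{-1/d}$. Let $\abar(r)$ be the average transport distance, at scale $r$, between the data distribution and a uniform measure on a $d$-plane. We prove that the optimally tuned inertia diffusion model has error $o(n^{-1/d})$ if and only if $\abar(r)\to0$. For $0<s<1$, its error is $O(n^{-\frac{1+s}{d+2s}})$ if and only if $\abar(r)=O(r^s)$. The error is never of smaller order than $n^{-\frac{2}{d+2}}$. In particular, any polynomial improvement over memorization forces $d$ to be an integer and the data to lie on countably many $C^{1,\gamma}$ manifolds. The upper bounds have no logarithmic factor, do not depend on the ambient dimension, and are minimax optimal over classes that allow boundaries, corners and self-intersections. The main tool is an inverse inequality that recovers the geometry of a measure, at all finer scales, from the error of Tweedie's denoiser at one noise level.
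\end{abstract}

\section{Introduction}
A generative model receives $n$ samples from an unknown distribution $p_0$ on $\R^D$ and is asked for more. A diffusion model (DM) \cite{ho,song} does this by reversing the Ornstein--Uhlenbeck process
\[
dX_t=-X_t\,dt+\sqrt2\,dW_t,\qquad X_0\sim p_0 .
\]
The law of $e^tX_t$ is that of $X_0+\sigma\xi$, where $\xi\sim\mathcal N(0,I_D)$ and $\sigma^2=e^{2t}-1$. We use the noise level $\sigma$ in place of time. With $K_\sigma(\cdot,x)$ the density of $\mathcal N(x,\sigma^2I_D)$, the noisy data have density
\[
q_\sigma(y)=\int K_\sigma(y,x)\,p_0(dx).
\]
The reverse process uses the score $\nabla\log q_\sigma$ to turn samples at one noise level into samples at a lower one.

\subsection{Empirical DM and memorization}
Let $X_{(1)},\dots,X_{(n)}$ be i.i.d.\ samples from $p_0$, with empirical distribution $\phat_0$. Denoising score matching over all vector fields yields the score of
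\[
\qhat_\sigma(y)=\frac1n\sum_{i=1}^nK_\sigma(y,X_{(i)}).
\]
With this score the reverse process ends at $\phat_0$, so every output is a training point. For data of intrinsic dimension $d>2$ the resulting error is $\E W_1(\phat_0,p_0)\asymp n^{-1/d}$ \cite{dudley,weed}. Following \cite{lyu}, we call this the memorization rate, and we regard memorization as resolved when a sampler has an error of smaller order.

\subsection{The scope of the inertia update}
Lyu, Nguyen, Qian and Tong \cite{lyu} stop the reverse process at a small noise level $\sigma$ and apply the \emph{inertia update}
\begin{equation}\label{eqn:update}
\Fhat_\sigma(y)=y+\sigma^2\nabla\log\qhat_\sigma(y)
=\frac{\sum_iK_\sigma(y,X_{(i)})X_{(i)}}{\sum_iK_\sigma(y,X_{(i)})}.
\end{equation}
This is Tweedie's denoiser for the prior $\phat_0$. The resulting inertia diffusion model (IDM) is recalled in Algorithm \ref{alg:idm}. We write $\nuhat_\sigma$ for the law of its output given the training data.

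\begin{algorithm}
\caption{Inertia diffusion model \cite{lyu}, indexed by the noise level}\label{alg:idm}
\begin{algorithmic}
\Require Empirical score, bandwidth $\sigma>0$.
\State Run the empirical reverse process down to level $\sigma$, which gives $Y\sim\qhat_\sigma$.
\State Return $\Fhat_\sigma(Y)$.
\end{algorithmic}
\end{algorithm}

For a $C^2$ density on a closed $C^2$ manifold, the main theorem of \cite{lyu} bounds the error by $\Otilde(n^{-2/(d+4)})$, independently of $D$. This beats memorization when $d\ge5$. The manifold enters as an assumption. One would like to know whether it is the reason that the method works, or whether low dimension alone would be enough. We answer this by finding the rate of IDM for every distribution that has a dimension in the sense of Ahlfors.

\begin{theorem}[Informal]\label{thm:informal}
Suppose $p_0(B(x,r))\asymp r^d$ for $x$ in the support, where $d>2$ is real. Let $\abar(r)$ be the mean distance, at scale $r$, from $p_0$ to a uniform measure on a $d$-plane, and let $s\in[0,1]$ be its decay exponent as $r\to0$. With the best bandwidth, the exponent of the expected $W_1$ error of IDM is exactly
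\[
\frac{1+s}{d+2s}.
\]
The error is $o(n^{-1/d})$ if and only if $\abar(r)\to0$. If it is $O(n^{-1/d-\epsilon})$ for some $\epsilon>0$, then $d$ is an integer and $p_0$ is carried by countably many $d$-dimensional $C^{1,\gamma}$ manifolds, for some $\gamma>0$.
\end{theorem}

Thus the conclusion of \cite{lyu} implies a form of its hypothesis. The same geometric condition decides whether a final denoising step improves the order of the error when the population score is known exactly.

\subsection{Literature review}
Rates faster than $n^{-1/d}$ are usually obtained from smoothness assumptions. For an $s$-smooth density on a cube, the minimax $W_1$ rate is $n^{-(1+s)/(d+2s)}$ \cite{nwb}. Divol \cite{divol} and Tang and Yang \cite{tang23} treated unknown smooth submanifolds. Trained DMs attain this exponent on sufficiently smooth manifolds, up to logarithms and factors that depend on $D$ \cite{tang24,azangulov,fu}. Shen, Hsieh and He \cite{shen} showed that coarse scores can cover a smooth manifold more finely than the training set does. Lee and Luo \cite{lee} bounded the gain from smoothing an empirical measure on a smooth manifold. Without a manifold, Chakraborty, Berthet and Bartlett \cite{cbb} obtained rates for DMs that correspond to those of the empirical measure. All these results go from geometry to rates. We are not aware of an earlier result that deduces a manifold from the rate of a diffusion sampler.

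The final denoising step has also been studied with the population score. Beyler and Bach \cite{beyler} compared full and half denoising under several regularity assumptions, and Liang \cite{liang} constructed denoisers of higher order for smooth densities. Their conditions are sufficient ones. That the score reveals the tangent spaces of a given data manifold is the basis of the dimension estimator in \cite{stanczuk}.

Two other subjects supply ideas that we use. Finding all distributions on which an estimator achieves a given rate is the maxiset problem of Kerkyacharian and Picard \cite{kp}. For linear density estimators it reduces to the inverse theorems of approximation theory \cite{devore}, and our last step is the usual iteration from that theory. Here the estimator is nonlinear and there is no reference measure on which to define smoothness. We use instead the $\alpha$-numbers that Tolsa \cite{tolsa} introduced in geometric measure theory. Rectifiability has been characterized through linear functionals of a measure, including Gaussian averages \cite{cglt}. The passage from power decay of flatness coefficients to $C^{1,\gamma}$ manifolds is also known in several forms \cite{ghinassi,delnin}. The new step is to control flatness by the transport error of the denoiser.

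\subsection{Our contribution}
\begin{enumerate}
\item We characterize the Ahlfors regular distributions on which IDM resolves memorization, and we find its error exponent on each of them (Theorem \ref{thm:main}). A polynomial gain implies the manifold hypothesis (Corollary \ref{cor:manifold}).
\item We prove direct and inverse inequalities between the error of Tweedie's denoiser and the $\alpha$-numbers (Theorems \ref{thm:direct} and \ref{thm:inverse}). These concern the population score, so they describe the error that remains in any DM ending with this step, however well it is trained.
\item We show that IDM with a data-driven bandwidth attains the minimax rate over classes with no reach condition, with no logarithm and no dependence on $D$ (Corollary \ref{cor:minimax}). In the setting of \cite{lyu} the exact rate is $n^{-2/(d+2)}$, so memorization is resolved for every $d\ge3$.
\end{enumerate}
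Our converse statements concern this sampler, and not all conceivable estimators. They allow any nonrandom bandwidths, including ones chosen with knowledge of $p_0$. Their constants may depend on $D$.

\subsection{Notation and convention}
Balls $B(x,r)$ are closed, $|\cdot|$ is the Euclidean or operator norm, and $\br z=1+|z|$. We write $\lambda(f)=\int f\,d\lambda$, and $F_\#\lambda$ for a pushforward. The letter $\xi$ always denotes a standard Gaussian vector in $\R^D$. For a ball $B$, put
\[
\dd_B(\lambda,\lambda')=\sup\{|\lambda(f)-\lambda'(f)|:\ f\text{ is 1-Lipschitz and vanishes outside }B\}.
\]
The constants in $\lesssim$ depend only on the parameters $d$ and $C_0$ of Assumption \ref{aspt:regular}, unless we say otherwise. Those in $\lesssim_D$ may also depend on $D$. The same convention applies to $c$ and $C$, which change from line to line. In statements about the asymptotic rate for a fixed $p_0$, the constants in $O(\cdot)$ and $\asymp$ may depend on $p_0$.

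\section{Method and analysis}\label{sec:method}
\subsection{Flatness of the data distribution}
We replace the manifold assumption by one that fixes only the dimension.

\begin{aspt}\label{aspt:regular}
The support $S$ of $p_0$ has diameter at most $1$. There are a real number $d>2$ and a constant $C_0$ such that
\[
C_0^{-1}r^d\le p_0(B(x,r))\le C_0r^d\qquad\text{for all }x\in S,\ 0<r\le1 .
\]
\end{aspt}

This assumption is in force throughout. It allows fractals as well as manifolds, and it implies $\E W_1(\phat_0,p_0)\asymp n^{-1/d}$.

When $d$ is an integer, a \emph{flat measure} is a measure $\theta\calH^d|_L$, where $\theta\ge0$, $L$ is an affine $d$-plane and $\calH^d$ is Hausdorff measure. Tolsa's coefficient \cite{tolsa} is
\[
\alpha(x,r)=r^{-d-1}\min_{\lambda\text{ flat}}\dd_{B(x,r)}(p_0,\lambda),\qquad x\in S,\ r>0 .
\]
The minimum exists by compactness, and the choice $\lambda=0$ shows that $\alpha\lesssim1$. When $d$ is not an integer we set $\alpha\equiv1$. Define
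\[
\abar(r)=\int\alpha(x,r)\,p_0(dx),\qquad \alpha^*(r)=\sum_{j\ge0}4^{-j}\abar(2^jr).
\]
The number $\abar(r)$ registers bending of the support, variation of the density, boundaries and nearby sheets. If $\abar(r)\le Mr^s$ for all $r$, where $0\le s\le1$, then $\alpha^*(r)\le2Mr^s$. If $\abar(r)\to0$, then $\alpha^*(r)\to0$.

\subsection{IDM error as bias plus variance}
The population inertia update and its error are
\[
F_\sigma(y)=y+\sigma^2\nabla\log q_\sigma(y),\qquad
\nu_\sigma=(F_\sigma)_\#q_\sigma,\qquad b(\sigma)=W_1(\nu_\sigma,p_0).
\]
Put $v_n(\sigma)=\min\{n^{-1/d},\,n^{-1/2}\sigma^{1-d/2}\}$. The next result gives the order of the error at every bandwidth.

\begin{theorem}\label{thm:biasvar}
For $0<\sigma\le1$ and all $n$,
\[
\E W_1(\nuhat_\sigma,p_0)\lesssim b(\sigma)+v_n(\sigma),\qquad \sigma^2\lesssim_Db(\sigma)\lesssim\sigma .
\]
There is $n_0=n_0(d,C_0,D)$ such that, for $n\ge n_0$,
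\[
\E W_1(\nuhat_\sigma,p_0)\gtrsim_D
\begin{cases}b(\sigma)+v_n(\sigma),&0<\sigma\le1,\\ 1,&\sigma>1.\end{cases}
\]
\end{theorem}
Section \ref{sec:variance} contains the proof. It remains to understand $b(\sigma)$.

\subsection{Inertia update as a test of flatness}
For a flat measure, $F_\sigma$ is the orthogonal projection onto its plane, and adding noise and then projecting leaves the measure unchanged. Our first inequality says that this is stable.

\begin{theorem}[Direct inequality]\label{thm:direct}
For $0<\sigma\le1$, we have $b(\sigma)\lesssim\sigma\,\alpha^*(\sigma)$.
\end{theorem}

The central result goes the other way.

\begin{theorem}[Inverse inequality]\label{thm:inverse}
For $0<r\le\sigma\le1$,
\begin{equation}\label{eqn:inverse}
\abar(r)\lesssim_D\frac{b(\sigma)}{r}+\frac r\sigma\,\alpha^*(\sigma).
\end{equation}
\end{theorem}

These are proved in Sections \ref{sec:direct} and \ref{sec:inverse}. It matters that \eqref{eqn:inverse} holds for all $r\le\sigma$, since the best bandwidth may be much larger than the scale that we wish to examine.

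The inverse inequality rests on three facts. First, $F_\sigma$ is the gradient of a convex function. If its Jacobian has $d+1$ eigenvalues that are not small, it spreads mass over more volume than a $d$-dimensional support can account for. Hence $b(\sigma)$ bounds the $(d+1)$st eigenvalue, and locally most of $\nu_\sigma$ lies near one sheet. Second, all of $\nu_\sigma$, including the part produced by unusually large noise, is locally close to a mixture of flat measures. Third, a measure satisfying Assumption \ref{aspt:regular} cannot approximate a faint second sheet, because each point of its support has a definite amount of mass nearby. The third fact lets us treat the Gaussian tails without losing a logarithm.

\subsection{Conclusion}
Let $\calR_n=\inf_{\sigma>0}\E W_1(\nuhat_\sigma,p_0)$ be the error of the optimally tuned IDM. The precise form of Theorem \ref{thm:informal} consists of the following theorem and its first corollary.

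\begin{theorem}\label{thm:main}
Under Assumption \ref{aspt:regular}, the following hold.
\begin{enumerate}
\item For $n\ge n_0$, we have $n^{-\frac2{d+2}}\lesssim_D\calR_n\lesssim n^{-\frac1d}$.
\item $\calR_n=o(n^{-1/d})\iff b(\sigma)=o(\sigma)\iff\abar(r)=o(1)$.
\item For every $0<s<1$,
\[
\calR_n=O\big(n^{-\frac{1+s}{d+2s}}\big)\iff b(\sigma)=O(\sigma^{1+s})\iff\abar(r)=O(r^s).
\]
\item If $\abar(r)\asymp r^s$ for some $0\le s\le1$, then $\calR_n\asymp n^{-\frac{1+s}{d+2s}}$. For $s=1$, it is enough that $\abar(r)=O(r)$.
\end{enumerate}
Consequently, with $s_*=\sup\{s\in[0,1]:\abar(r)=O(r^s)\}$,
\[
\sup\{\beta:\calR_n=O(n^{-\beta})\}=\frac{1+s_*}{d+2s_*}.
\]
\end{theorem}

\begin{cor}[Necessity of the manifold hypothesis]\label{cor:manifold}
Suppose $\calR_n=O(n^{-\frac{1+s}{d+2s}})$ for some $0<s\le1$. Then $d$ is an integer. For all $0<\gamma<s$ and $\epsilon>0$, there is a set $E$ with $p_0(E)\ge1-\epsilon$ that lies in finitely many $d$-dimensional $C^{1,\gamma}$ manifolds, and on which $p_0$ has a $\gamma$-H\"older density with respect to $\calH^d$.
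\end{cor}

\begin{cor}[Adaptive minimax rate]\label{cor:minimax}
There is a hold-out choice of bandwidth, using none of $d,C_0,s,M$, with the following property. If $\abar(r)\le Mr^s$ for $r\le1$, where $0<s\le1$, then the resulting IDM has expected $W_1$ error at most $C(d,C_0,M)\,n^{-\frac{1+s}{d+2s}}$, in every ambient dimension. For integer $d$, $s<1$ and sufficiently large $C_0$ and $M$, no estimator has a better rate over this class.
\end{cor}

These three results are proved in Section \ref{sec:proofmain}.

\section{Examples}
Theorem \ref{thm:main} reduces the rate of IDM to a geometric computation. All supports below are understood to be rescaled to diameter at most $1$.

\subsection{Manifolds, boundaries and corners}
For a positive Lipschitz density on a closed $C^2$ manifold, projection onto the tangent plane gives $\alpha(x,r)=O(r)$. Hence $\calR_n\asymp n^{-2/(d+2)}$, and this rate is attained at $\sigma=n^{-1/(d+2)}$. By Theorem \ref{thm:biasvar}, the bandwidth $n^{-1/(d+4)}$ of \cite{lyu} gives exactly $n^{-2/(d+4)}$. Their exponent is therefore sharp for their bandwidth, and a smaller bandwidth does better.

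Since $\abar$ is an average, the bound $\abar(r)=O(r)$ tolerates an exceptional set of mass $O(r)$. The rate $n^{-2/(d+2)}$ therefore also holds for $C^2$ manifolds with boundary, and for the uniform law on any finite union of $d$-simplices.

If $p_0$ is merely carried by countably many Lipschitz images of $\R^d$, its blow-ups at almost every point converge to a flat measure \cite{mattila}. Then $\abar(r)\to0$ by dominated convergence, and IDM resolves memorization with no continuity of the density.

\subsection{Two tangent sheets}
Fix an integer $k\ge2$. Let $p_0$ be uniform on the union of the graphs of $0$ and $x_1^k$ over $[-1,1]^d$. Away from the boundary and from the strip $|x_1|\le Cr^{1/k}$, we have $\alpha(x,r)=O(r)$. Where $r/8\le|x_1|^k\le r/4$, the ball $B(x,r)$ contains two nearly parallel sheets at distance of order $r$. There the test function $\min\{\dist(z,L),(r-|z-x|)_+\}$ gives $\alpha(x,r)\ge c$. Thus $\abar(r)\asymp r^{1/k}$, and
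\[
\calR_n\asymp n^{-\frac{k+1}{kd+2}}.
\]
Both sheets are analytic, yet the exponent tends to that of memorization as the order of contact grows.

\subsection{Fractal data}
If $d$ is not an integer, then $\calR_n\asymp n^{-1/d}$. An example is the natural measure on the product of $[0,1]^{100}$ and the middle-thirds Cantor set. One fractal coordinate prevents any gain in order, at every bandwidth, although the other hundred coordinates are uniform.

\section{Proofs of the theoretical results}

\subsection{Estimates for the posterior}
Fix $\sigma\le1$. To work \emph{at unit scale} means to replace $p_0$ by $m=\sigma^{-d}(x\mapsto x/\sigma)_\#p_0$. We keep the letters $S$ and $\alpha$ for the support and the coefficients of $m$. Then
\begin{equation}\label{eqn:unit}
m(B(x,r))\gtrsim r^d\quad(x\in S,\ r\le1),\qquad m(B(y,r))\lesssim r^d\quad(y\in\R^D,\ r>0).
\end{equation}
In particular, for $t\le1\le R$ the set $S\cap B(y,R)$ is covered by $C(R/t)^d$ balls of radius $t$. Put $K=K_1$ and
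\[
q(y)=\int K(y,z)\,m(dz),\qquad \pi_y(dz)=\frac{K(y,z)}{q(y)}\,m(dz).
\]
Let $F(y)=y+\nabla\log q(y)$ and $J=\nabla F$. Then $F(y)$, $J(y)$ and $\nabla J(y)$ are the first three cumulants of $\pi_y$. Let $\kappa_1(y)\ge\kappa_2(y)\ge\cdots$ be the eigenvalues of the covariance $J(y)$. The measure $\nu=F_\#q$ is the rescaled $\nu_\sigma$, and
\begin{equation}\label{eqn:scaling}
W_1(\nu,m)=\sigma^{-d-1}b(\sigma),\qquad\int\alpha(x,r)\,m(dx)=\sigma^{-d}\abar(r\sigma).
\end{equation}

The first lemma is independent of $D$.

\begin{lemma}\label{lem:free}
At unit scale, the following hold.
\begin{enumerate}
\item[(a)] For $x\in S$, we have $\E\,\pi_{x+\xi}(dz)\lesssim e^{-|x-z|^2/16}m(dz)$. In particular, $\E|F(x+\xi)-x|^2\lesssim1$.
\item[(b)] If $Q\subset S$ has diameter at most $2$, then $\int\sup_{z\in Q}K(y,z)\,dy\lesssim1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar x$ be the mean of $m$ on $B(x,1)$. Jensen's inequality on that ball gives $q(y)\gtrsim K(y,\bar x)$. Hence $q(y)\gtrsim(K(y,\bar x)K(y,\bar z))^{1/2}$ for $x,z\in S$. Place the origin at $(x+z)/2$ and let $t=|x-z|/2$. A Gaussian integral gives
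\[
\int\frac{K(y,x)K(y,z)}{q(y)}\,dy
\lesssim\exp\Big(\frac{|\bar x+\bar z|^2}8-t^2+\frac{|\bar x|^2+|\bar z|^2}4\Big)
\le e^{1+t-t^2/2}\le e^{2-t^2/4}.
\]
This is the first claim in (a). The second follows from Jensen's inequality and \eqref{eqn:unit}.

For (b), fix $x\in Q$. The integral is at most $\E\exp(\sup_{z\in Q}\xi\cdot(z-x))$. The set $Q$ has covering numbers at most $C\epsilon^{-d}$, so the supremum has bounded mean by Dudley's entropy bound. It is $2$-Lipschitz in $\xi$, and Gaussian concentration finishes the proof.
\end{proof}

\begin{lemma}\label{lem:post}
At unit scale, let $\delta=\dist(y,S)$ and $A=1+\delta$. With constants that may depend on $D$ and $p\ge 1$, the following hold.
\begin{enumerate}
\item[(a)] $\pi_y(dz)\lesssim A^de^{-(|z-y|^2-\delta^2)/2}\,m(dz)$.
\item[(b)] $\int|z-y|^p\,\pi_y(dz)\lesssim A^p$ and $q(y)\lesssim e^{-\delta^2/4}$.
\item[(c)] $\kappa_{\lceil d\rceil}(y)\gtrsim A^{-C}$. Likewise, for $x\in S$, the covariance of the normalized restriction of $m$ to $B(x,1)$ has $\lceil d\rceil$ eigenvalues $\gtrsim1$.
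\end{enumerate}
\end{lemma}
\begin{proof}
On the ball of radius $1/A$ about a point of $S$ nearest to $y$, we have $|z-y|^2\le\delta^2+3$. So $q(y)\gtrsim A^{-d}e^{-\delta^2/2}$, which is (a). Outside $B(y,2A)$ the density in (a) is at most $C|z-y|^de^{-3|z-y|^2/8}$, which gives the moment bound. The bound on $q$ follows from $K(y,z)\le e^{-\delta^2/4}e^{-|z-y|^2/4}$ for $z\in S$.

Let $k=\lceil d\rceil$. By (b), a ball $B(y,CA)$ has $\pi_y$-mass at least $3/4$. The part of this ball within distance $t\le1$ of a $(k-1)$-plane has $\pi_y$-mass at most $CA^d(A/t)^{k-1}t^d$. Since $d>k-1$, this is at most $1/4$ for some $t=cA^{-C}$. The mean squared distance to every $(k-1)$-plane is therefore at least $t^2/2$, so $\kappa_k\ge t^2/(2D)$. The same argument applies to the restriction of $m$.
\end{proof}

\subsection{The sampling error is bounded from both sides}\label{sec:variance}
\begin{proof}[Proof of Theorem \ref{thm:biasvar}]
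In this proof we use the original scale and omit the subscript $\sigma$. Rescaling Lemma \ref{lem:free}(a) gives
\begin{equation}\label{eqn:mmse}
\E|F(x+\sigma\xi)-x|^2\lesssim\sigma^2\qquad(x\in S),
\end{equation}
so $b(\sigma)\lesssim\sigma$. Partition $S$ into $O(\sigma^{-d})$ cells $Q$ of diameter at most $2\sigma$, and pick $x_Q\in Q$. Put $\bar K_Q(y)=\sup_{z\in Q}K(y,z)$ and $\bar K=\max_Q\bar K_Q$. Lemma \ref{lem:free}(b) gives $\int\bar K\le\sum_Q\int\bar K_Q\lesssim\sigma^{-d}$.

Let $V(y)=q(y)^{-1}\int|x-F(y)|^2K(y,x)\,p_0(dx)$, so that $\int qV\lesssim\sigma^2$. The identity
\begin{equation}\label{eqn:linear}
\qhat(y)\big(\Fhat(y)-F(y)\big)=\frac1n\sum_iK(y,X_{(i)})\big(X_{(i)}-F(y)\big)
\end{equation}
expresses the left side as an average of i.i.d.\ centered vectors. Its second moment is at most $\bar KqV/n$.

\medskip\noindent\textbf{Step 1: the upper bound.}
By \eqref{eqn:linear} and the Cauchy--Schwarz inequality,
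\[
\E W_1(\nuhat,F_\#\qhat)\le\int(\bar KqV/n)^{1/2}\lesssim n^{-1/2}\sigma^{1-d/2}.
\]
Let $q_Q$ and $\qhat_Q$ be the contributions of $Q$ to $q$ and $\qhat$. For $1$-Lipschitz $f$,
\[
\int f(F)(\qhat-q)\le\sum_Qf(x_Q)(\phat_0-p_0)(Q)+\sum_Q\int|F-x_Q|\,|\qhat_Q-q_Q| .
\]
We have $\E|\qhat_Q-q_Q|\le(\bar K_Qq_Q/n)^{1/2}$ and $\sum_Q\int|F-x_Q|^2q_Q\lesssim\sigma^2$. Thus the second sum has mean $\lesssim n^{-1/2}\sigma^{1-d/2}$. For the first sum, move the points $x_Q$ successively to nets of $S$ of mesh $2\sigma,4\sigma,\dots$, as in \cite{dudley,weed}. The expected supremum over $f$ is at most
\[
C\sum_{j\ge0}2^j\sigma\big((2^j\sigma)^{-d}/n\big)^{1/2}\lesssim n^{-1/2}\sigma^{1-d/2}.
\]
We conclude that
\begin{equation}\label{eqn:varupper}
\E W_1(\nuhat,\nu)\lesssim n^{-1/2}\sigma^{1-d/2}.
\end{equation}
This proves the upper bound for $\sigma\ge n^{-1/d}$.

The same chaining gives $\E W_1(\phat_0,p_0)\lesssim n^{-1/d}$. Under the prior $\phat_0$, the posterior mean $\Fhat$ has no larger squared error than $F$. Hence $W_1(\nuhat,\phat_0)\lesssim\sigma$ by \eqref{eqn:mmse}, which covers $\sigma\le n^{-1/d}$.

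\medskip
From now on constants may depend on $D$. By \eqref{eqn:varupper} and $b(\sigma)\lesssim\sigma$, the expected error is at least $b(\sigma)-Cv_n(\sigma)$ for $\sigma\le1$. So it suffices to bound it below by $cv_n(\sigma)$.

\medskip\noindent\textbf{Step 2: loss of variance, and large bandwidths.}
Fix $x_0\in S$. The function $f(z)=|z-x_0|^2$ is $2$-Lipschitz on the convex hull of $S$, which carries $\nu$ and $\nuhat$. By Lemma \ref{lem:post}(c),
\[
2b(\sigma)\ge p_0(f)-\nu(f)=\int qV\gtrsim\sigma^2 .
\]
In the same way, $2\E W_1(\nuhat,p_0)$ is at least the expected minimum mean squared error under the prior $\phat_0$. This quantity is nondecreasing in $\sigma$. At a fixed level $\sigma_0$ and for $y\in B(x_0,1)$, the density $\qhat(y)$ is bounded below and each weight in \eqref{eqn:update} is at least $c/n$. The posterior variance is then at least a constant times the sample variance, whose mean is bounded below for $n\ge2$. Hence $\E W_1(\nuhat,p_0)\ge c(\sigma_0)$ for all $\sigma\ge\sigma_0$.

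\medskip
In the remaining cases we use bumps of a small radius $\rho$. Fix a smooth $\phi:\R^D\to[0,1]$ that equals $1$ on $B(0,1/2)$ and vanishes outside $B(0,1)$. Let $x_1,\dots,x_N$ be a maximal $3\rho$-separated subset of $S$, and put $f_j=\phi((\cdot-x_j)/\rho)$. Then $N\asymp\rho^{-d}$, the supports are disjoint, and
\begin{equation}\label{eqn:bumps}
W_1(\nuhat,p_0)\gtrsim\rho\sum_j|\nuhat(f_j)-p_0(f_j)| .
\end{equation}

\noindent\textbf{Step 3: $\sigma\le\sigma_0$ and $n\sigma^d\ge M$.}
The constants $\sigma_0$ and $M$ are chosen below. We first claim that
\begin{equation}\label{eqn:second}
\E\int\qhat\,|\Fhat-F|^2\lesssim\frac1n\int\bar KV\lesssim\frac{\sigma^2}{n\sigma^d}.
\end{equation}
Fix $y$. The event $\{\qhat\ge q/2\}$ contributes at most $2\bar KV/n$, by \eqref{eqn:linear}. On its complement, Jensen's inequality gives
\[
\qhat\,|\Fhat-F|^2\le\frac1n\sum_iK(y,X_{(i)})\,|X_{(i)}-F|^2\,
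\mathbf 1\Big\{\sum_{l\ne i}K(y,X_{(l)})<\frac{nq}2\Big\}.
\]
By independence and Chebyshev's inequality, the mean of the right side is at most $qV\cdot C\bar K/(nq)$ for $n\ge3$. This proves the first inequality in \eqref{eqn:second}. The second follows from $V\lesssim(\sigma+\dist(y,S))^2$, which is Lemma \ref{lem:post}(b), and a Gaussian integral for each cell $Q$.

Take $\rho=\Lambda\sigma$ with $\Lambda\ge1$, and define
\[
\Psi_j(x)=\E\big[f_j(Z)+\nabla f_j(Z)\cdot(x-Z)\big],\qquad Z=F(x+\sigma\xi).
\]
We have $\sum_j|\nabla^2f_j|\lesssim\rho^{-2}$ pointwise. Taylor's formula, together with \eqref{eqn:linear}, \eqref{eqn:second} and \eqref{eqn:mmse}, gives
\[
\nuhat(f_j)=\phat_0(\Psi_j)+e_j,\qquad
\E\sum_j|e_j|\lesssim\frac1{n\sigma^d},\qquad
\sup_{x\in S}\sum_j|\Psi_j(x)-f_j(x)|\lesssim\Lambda^{-2}.
\]
The last bound implies $\sum_j\E|(\phat_0-p_0)(\Psi_j-f_j)|\lesssim\Lambda^{-2}(N/n)^{1/2}$.

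For small $\rho$ with $n\rho^d\ge1$, the variable $\phat_0(f_j)$ has variance $\asymp\rho^d/n$ and fourth central moment $\lesssim(\rho^d/n)^2$. So its expected distance from any constant is $\gtrsim(\rho^d/n)^{1/2}$. Altogether,
\[
\E\sum_j|\nuhat(f_j)-p_0(f_j)|\ge(c-C\Lambda^{-2})(n\rho^d)^{-1/2}-C(n\sigma^d)^{-1}.
\]
Choose $\Lambda$ large, then $\sigma_0$ small and $M$ large. Now \eqref{eqn:bumps} gives the lower bound $cn^{-1/2}\sigma^{1-d/2}$.

\medskip\noindent\textbf{Step 4: $n\sigma^d\le M$.}
Take $\rho=\Lambda n^{-1/d}$ with a new constant $\Lambda$, and let $n$ be large. Let $\mathcal A_j$ be the event that $B(x_j,2\rho)$ contains no training point. It has probability at least $e^{-C\Lambda^d}$. Given $\mathcal A_j$, the training points are i.i.d.\ with law at most $2p_0$.

The weight of $X_{(l)}$ in $\Fhat(y)$ is at most $(K(y,X_{(l)})/K(y,X_{(i)}))^{1/2}$. With $p=d+1$, Jensen's inequality therefore gives
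\[
\E_\xi|\Fhat(X_{(i)}+\sigma\xi)-X_{(i)}|^p\le\sum_{l\ne i}|X_{(l)}-X_{(i)}|^pe^{-|X_{(l)}-X_{(i)}|^2/8\sigma^2}.
\]
Given $\mathcal A_j$ and $X_{(i)}$, the right side has mean at most $Cn\sigma^{d+p}\le C_Mn^{-p/d}$. To land in $B(x_j,\rho)$, the point $X_{(i)}$ must move by at least $|X_{(i)}-x_j|/2$. By Markov's inequality,
\[
\E[\nuhat(f_j)\mid\mathcal A_j]\le C_Mn^{-p/d}\int_{|x-x_j|\ge2\rho}|x-x_j|^{-p}\,p_0(dx)\le C_M\Lambda^{-p}\rho^d .
\]
For large $\Lambda$ this is at most $p_0(f_j)/2$, because $p_0(f_j)\gtrsim\rho^d$. Then \eqref{eqn:bumps} gives $\E W_1(\nuhat,p_0)\gtrsim\rho\, e^{-C\Lambda^d}\gtrsim n^{-1/d}$.
\end{proof}

\subsection{One flat measure serves all larger scales}
In this section $d$ is an integer, we work at unit scale, and constants do not depend on $D$. The first lemma is a standard comparison; see \cite{tolsa}.

\begin{lemma}\label{lem:flat}
Let $\lambda=\theta\calH^d|_L$ and $\lambda'=\theta'\calH^d|_{L'}$, with $\theta\asymp1$, and let $\epsilon$ be sufficiently small. Consider the condition
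\begin{equation}\label{eqn:planes}
|\theta-\theta'|\lesssim\epsilon,\qquad\dist(z,L')\lesssim\epsilon(r+|z-u|)\quad\text{for }z\in L .
\end{equation}
\begin{enumerate}
\item[(a)] It implies $\dd_{B(u,R)}(\lambda,\lambda')\lesssim\epsilon R^{d+1}$ for all $R\ge r$.
\item[(b)] It holds if $L$ meets $B(u,r/2)$ and $\dd_{B(u,r)}(\lambda,\lambda')\le\epsilon r^{d+1}$.
\end{enumerate}
Moreover, if $u\in S$, $r\le1$ and $\alpha(u,r)$ is sufficiently small, then a minimizer in the definition of $\alpha(u,r)$ has density $\asymp1$, and its plane meets $B(u,r/2)$.
\end{lemma}
\begin{proof}
Scale so that $r=1$ and $u=0$. Under the second part of \eqref{eqn:planes}, orthogonal projection onto $L'$ moves $z\in L$ by at most $C\epsilon\br z$, and it maps $\lambda$ to $(1+O(\epsilon))\theta\calH^d|_{L'}$. This gives (a).

For (b), test with $\min\{\dist(z,L'),(1-|z|)_+\}$. By convexity, for $z_0\in L\cap B(0,5/8)$ we have $\dist(\cdot,L')\ge\dist(z_0,L')$ on half of $L\cap B(z_0,1/8)$. Hence $\dist(z_0,L')\lesssim\epsilon$. This distance is the norm of an affine map, so the second part of \eqref{eqn:planes} follows. Projecting as above and testing with $(1-|z|)_+$ gives the first part.

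The last assertion follows by testing with $(1/2-|z|)_+$ and $(1-|z|)_+$.
\end{proof}

For $u\in S$, put $a(u)=\sum_{j\ge0}4^{-j}\alpha(u,2^j)$. By \eqref{eqn:scaling}, $\int a\,dm=\sigma^{-d}\alpha^*(\sigma)$.

\begin{lemma}\label{lem:oneplane}
For each $u\in S$ there is $\lambda=\theta\calH^d|_L$, with $\theta\asymp1$ and $\dist(u,L)\le1/2$, such that $|m(f)-\lambda(f)|\lesssim a(u)$ for every Lipschitz $f$ with $|f|+|\nabla f|\le\br{z-u}^{-d-3}$.
\end{lemma}
\begin{proof}
Let $\lambda_j$ be a minimizer for $\alpha(u,2^j)$, and let $s_j=\sum_{i=0}^j\alpha(u,2^i)$. Take $\lambda=\lambda_0$ if $s_0$ is small. Otherwise take $\theta=1$ and any plane through $u$. We claim that
\[
\dd_{B(u,2^j)}(m,\lambda)\lesssim2^{j(d+1)}s_j\qquad(j\ge0).
\]
This is trivial once $s_j$ exceeds a small constant. Until then, apply Lemma \ref{lem:flat}(b) successively to $\lambda_i,\lambda_{i+1}$ on $B(u,2^i)$, with $\epsilon\lesssim\alpha(u,2^i)+\alpha(u,2^{i+1})$. By induction the densities stay within a factor $2$ of $\theta$, and the $i$th plane meets $B(u,2^{i-1})$. Part (a) with $R=2^j$ and the triangle inequality prove the claim.

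A dyadic partition of unity splits $f$ into pieces supported in $B(u,2^j)$, with Lipschitz constants $\lesssim2^{-j(d+3)}$. Finally, $\sum_j4^{-j}s_j\lesssim a(u)$.
\end{proof}

Whenever $u$ is fixed, we write $a=a(u)$ and place the origin at the point of $L$ nearest to $u$. We let $P$ be the orthogonal projection onto $L$, and put
\[
z^\perp=z-Pz,\qquad g_y(z)=e^{-|z-y|^2/2},\qquad \Theta=(2\pi)^{d/2}\theta .
\]
Lemma \ref{lem:oneplane} gives
\begin{align}
\int|z^\perp|\br z^{-d-4}\,m(dz)&\lesssim a,\label{eqn:T1}\\
|m(hg_y)-\lambda(hg_y)|&\lesssim a\br y^{d+3}\qquad\text{if }|h|+|\nabla h|\lesssim\br{z-y}^3 .\label{eqn:T2}
\end{align}
Note that $\lambda(hg_y)=\Theta e^{-|y^\perp|^2/2}\,\E h(Py+P\xi)$.

\subsection{Flatness controls the bias}\label{sec:direct}
\begin{proof}[Proof of Theorem \ref{thm:direct}]
If $d$ is not an integer, the claim is $b(\sigma)\lesssim\sigma$, which we have proved. Let $d$ be an integer and work at unit scale. We compare the inertia update with a Metropolis-type kernel that preserves $m$ exactly.

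Put $G(y)=m(g_y)$, so that $G\asymp1$ on $S$. Let $T(x,\cdot)$ have density $g_x(z)/\max\{G(x),G(z)\}$ with respect to $m$, and put its remaining mass at $x$. The density is symmetric, so $mT=m$. Therefore
\[
W_1(\nu,m)\le\int e\,dm,\qquad e(x)=W_1\big(\text{law of }F(x+\xi),\,T(x,\cdot)\big).
\]
It suffices to prove $\int_{B(u,1)}e\,dm\lesssim a(u)$ for each $u\in S$. Integrating this over $u$ and using \eqref{eqn:unit} and \eqref{eqn:scaling} gives the theorem. Fix $u$, and let $x\in S\cap B(u,1)$.

\medskip\noindent\textbf{Step 1: $T(x,\cdot)$ is close to a Gaussian on $L$.}
By \eqref{eqn:T2}, for $z\in S$,
\[
\Big|\frac1{\max\{G(x),G(z)\}}-\frac1\Theta\Big|\lesssim|x^\perp|+|z^\perp|+a\br z^{d+3}.
\]
Let $f$ be $1$-Lipschitz with $f(x)=0$. This bound, \eqref{eqn:T1} and \eqref{eqn:T2} give
\[
|Tf(x)-\E f(P(x+\xi))|\lesssim a+|x^\perp| .
\]
The integral of the right side over $B(u,1)$ is $\lesssim a$, by \eqref{eqn:T1}.

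\medskip\noindent\textbf{Step 2: $F$ is close to $P$.}
It remains to show that
\begin{equation}\label{eqn:FP}
\int_{B(u,1)}\E|F(x+\xi)-P(x+\xi)|\,m(dx)\lesssim a .
\end{equation}
Write $y=x+\xi=v+w$ with $v=Py$. Then $v$ and $w$ are independent. For a small constant $c$, the event $\{a\br v^{d+3}>c\}$ has probability $\lesssim a^2$. It contributes at most $Ca$, by the Cauchy--Schwarz inequality and Lemma \ref{lem:free}(a).

Off this event, \eqref{eqn:T2} gives $G(v)\ge\Theta/2$ and $|\int(z-v)g_v\,dm|\lesssim a\br v^{d+3}$. In particular $|F(v)^\perp|\le1$. Moreover,
\[
\pi_y(dz)=Z^{-1}e^{w\cdot z^\perp}g_v(z)\,m(dz),\qquad Z\ge G(v)\,e^{w\cdot F(v)^\perp},
\]
where the bound on the normalizing constant $Z$ is Jensen's inequality. Since $|e^t-1|\le|t|(1+e^t)$,
\[
|F(y)-v|\le\frac1Z\Big(Ca\br v^{d+3}+\int H\,g_v\,dm\Big)+\int H\,d\pi_y,
\qquad H=|z-Py|\,|y\cdot z^\perp| .
\]
Given $v$, we have $\E Z^{-2}\lesssim1$ and $\E(y\cdot z^\perp)^2\lesssim|z^\perp|^2$. By \eqref{eqn:T1}, the first term has conditional mean $\lesssim a\br v^{d+4}$, and so it contributes at most $Ca$.

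For the second term, interchange the roles of $x$ and $z$:
\[
\int_{B(u,1)}m(dx)\int K(y,x)\,dy\int H\,\pi_y(dz)
=\int m(dz)\int K(y,z)\,\pi_y(B(u,1))\,H\,dy .
\]
For $y=z+\xi$, we have $(\E H^2)^{1/2}\lesssim|z^\perp|\br z^2$. Lemma \ref{lem:free}(a) gives $\E\,\pi_y(B(u,1))^2\lesssim e^{-c|z|^2}$. The Cauchy--Schwarz inequality and \eqref{eqn:T1} bound the last display by $Ca$. This proves \eqref{eqn:FP}.
\end{proof}

\subsection{The bias controls flatness}\label{sec:inverse}
In this section we work at unit scale, and constants may depend on $D$. For $u\in S$ and $R\ge1$, put
\[
\epsilon_R(u)=\int_{B(u,R+2)}\dist(F(y),S)\,dy .
\]
We have $q\ge c_R$ on $B(u,R+2)$, and $\dist(\cdot,S)$ is a $1$-Lipschitz function vanishing on $S$. Hence
\begin{equation}\label{eqn:epsavg}
\int\epsilon_R\,dm\le C_R\int\dist(F(y),S)\,q(y)\,dy\le C_RW_1(\nu,m).
\end{equation}

\begin{lemma}[An extra direction moves mass off the support]\label{lem:rank}
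Let $k=\lfloor d\rfloor+1\le D$. For $u\in S$ and $y_0\in B(u,R)$,
\[
\kappa_1(y_0)\cdots\kappa_k(y_0)\le C_R\,\epsilon_R(u)^{k-d}.
\]
Consequently $\kappa_{d+1}(y_0)\le C_R\epsilon_R(u)$ if $d$ is an integer, and $\epsilon_1(u)\gtrsim1$ if it is not.
\end{lemma}
\begin{proof}
Let $W$ be spanned by $k$ leading eigenvectors of $J(y_0)$, with projection $P_W$. Let $\Delta(y)$ be the determinant of $P_WJ(y)$ on $W$. We must bound $\Delta(y_0)$, and may assume that it is positive. The formula for the determinant of a covariance matrix reads
\[
\Delta(y)=\frac1{(k+1)!}\int\det\big(P_W(z_1-z_0),\dots,P_W(z_k-z_0)\big)^2\prod_{i=0}^k\pi_y(dz_i).
\]
In particular $\Delta>0$ everywhere. So $P_WF$ is strictly monotone, and hence injective, on each translate of $W$.

We have $\pi_{y_0+h}(dz)=e^{h\cdot(z-y_0)}\pi_{y_0}(dz)/Z(h)$, where $Z(h)\le C_R$ for $|h|\le2$ by Lemma \ref{lem:post}(a). The Cauchy--Schwarz inequality in the formula above gives
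\[
\Delta(y_0)^2\le C_R\,\Delta(y_0+h)\,\Delta(y_0-h)\qquad(|h|\le2).
\]
Thus $\Delta\ge c_R\Delta(y_0)$ on a set $E$ that fills at least half of the cylinder $y_0+\{h:|P_Wh|\le1,\ |h-P_Wh|\le1\}$.

The set $F(E)$ lies in $B(u,C_R)$. For $t\le1$, the points of this ball within distance $t$ of $S$ project under $P_W$ to a set of $k$-volume at most $C_Rt^{k-d}$. Changing variables on each translate of $W$, we find
\[
\big|\{y\in E:\dist(F(y),S)\le t\}\big|\le C_R\,t^{k-d}/\Delta(y_0).
\]
Choose $t^{k-d}=c_R\Delta(y_0)$ with $c_R$ small. Then $t\le1$, since $\Delta(y_0)\le C_R$, and $\dist(F,S)>t$ on half of $E$. Hence $\epsilon_R(u)\ge ct$. The two consequences follow from Lemma \ref{lem:post}(c).
\end{proof}

In the next three lemmas $d$ is an integer and $u\in S$ is fixed. We use the notation introduced after Lemma \ref{lem:oneplane}.

\begin{lemma}\label{lem:defect}
For all $y\in\R^D$,
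\[
|F(y)-Py|+|J(y)-P|+|\nabla J(y)|\lesssim a\br y^C .
\]
\end{lemma}
\begin{proof}
Write $y=v+w$ with $v=Py$, and let $h$ be a monomial in $z-v$ of degree at most $3$. By Lemma \ref{lem:post}(b), all moments under consideration are bounded by powers of $\br y$. Cumulants are polynomials in moments, so it suffices to prove
\[
|\pi_y(h)-\E h(v+P\xi)|\lesssim a\br y^C .
\]
Suppose first that $w=0$. If $a\br v^{d+3}$ is small, the bound follows from \eqref{eqn:T2}. Otherwise it follows from the moment bound. For general $w$, note that
\[
\frac d{dt}\pi_{v+tw}(h)=\int\big(h-\pi_{v+tw}(h)\big)\,(w\cdot z^\perp)\,\pi_{v+tw}(dz).
\]
Lemma \ref{lem:post}(a) gives $\pi_{v+tw}(dz)\lesssim\br y^C\br z^{-d-7}m(dz)$ for $0\le t\le1$. By \eqref{eqn:T1}, the derivative is at most $Ca\br y^C$ in absolute value.
\end{proof}

\begin{lemma}[The output is locally a mixture of flat measures]\label{lem:sheets}
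Let $r\le1/10$ and $B=B(u,5r)$.
\begin{enumerate}
\item[(a)] There is a finite measure $\Pi$ on the affine $d$-planes such that $\tilde\nu=\int\calH^d|_{L'}\,\Pi(dL')$ satisfies $\dd_B(\nu,\tilde\nu)\lesssim ar^{d+2}$.
\item[(b)] Uniformly in $R\ge1$, the set $\{y:|y-u|>R,\ F(y)\in B\}$ has $q$-mass $\lesssim e^{-cR^2}r^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Step 1: decomposition into sheets.}
Choose orthonormal coordinates in which $L=\R^{I_0}$, where $I_0=\{1,\dots,d\}$. For each set $I$ of $d$ coordinates, let $\Delta_I=\det J_{II}$. The measures $\pi_y$ are mutually equivalent, so $\Delta_I$ is either identically zero or everywhere positive. Discard the sets $I$ of the first kind. Since $\sum_I\Delta_I\ge\kappa_1\cdots\kappa_d$, Lemma \ref{lem:post}(c) gives
\[
N(y):=\sum_I\Delta_I(y)^4\gtrsim\br y^{-C}.
\]
Let $\psi$ be a smooth cutoff that equals $1$ on $B(0,2)$ and vanishes outside $B(0,3)$. By Lemma \ref{lem:post}(b), $|F(y)|\le3$ implies $|y|\lesssim1+\dist(y,S)$, and hence
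\begin{equation}\label{eqn:qtail}
q(y)\lesssim e^{-c|y|^2}\qquad\text{whenever }|F(y)|\le3 .
\end{equation}

Fix $I$ and $w\in\R^{I^c}$, and write $y=(v,w)$ with $v\in\R^I$. The map $v\mapsto t=F_I(v,w)$ has a positive definite Jacobian, so it is a diffeomorphism of $\R^I$ onto an open set $\Omega$. On $\Omega$ define
\[
\Gamma(t)=F(y),\qquad g(t)=\psi(F(y))\,q(y)\,\Delta_I(y)^3/N(y).
\]
Since $dt=\Delta_I\,dv$ and $\sum_I\Delta_I^4/N=1$,
\begin{equation}\label{eqn:sheets}
\psi\,\nu=\sum_I\int\Gamma_\#(g\,dt)\,dw .
\end{equation}
We have $\psi=1$ on $B$. A sheet can meet $B$ only over the ball $U\subset\R^I$ with center $u_I$ and radius $5r$. By \eqref{eqn:qtail}, $g\lesssim e^{-c|y|^2}$. Integrating this bound over $t\in U$ and $w$, subject to $|y-u|>R$, proves (b).

\medskip\noindent\textbf{Step 2: the sheets are nearly flat.}
We claim that, on $U\cap\Omega$,
\begin{equation}\label{eqn:ew}
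|\nabla g|+g\,|\nabla^2\Gamma|\le e(w):=Ca\,e^{-c|w|^2}.
\end{equation}
We have $\partial_t=J_{II}^{-1}\partial_v$ and $|J_{II}^{-1}|\lesssim\br y^C/\Delta_I$. Therefore $|\nabla^2\Gamma|\lesssim\br y^C\Delta_I^{-3}|\nabla J|$. Using also $\nabla q=(F-y)q$, the left side of \eqref{eqn:ew} is at most
\[
C\br y^Cq\,\Big(|\nabla J|+\Delta_I\,|F_I-y_I|+\Delta_I\,|\nabla\psi(F)|\Big)\mathbf 1\{|F|\le3\}.
\]
We check that each term in the bracket is $\lesssim a\br y^C$. For the first term this is Lemma \ref{lem:defect}. If $I\ne I_0$, then $\det P_{II}=0$, so the same lemma gives $\Delta_I\lesssim a\br y^C$. If $I=I_0$, then $|F_I-y_I|\le|F-Py|\lesssim a\br y^C$. In that case $|F_I|\le1/2$, so $\nabla\psi(F)\ne0$ forces $1\le|F^\perp|\le|F-Py|\lesssim a\br y^C$. Now \eqref{eqn:qtail} gives \eqref{eqn:ew}.

\medskip\noindent\textbf{Step 3: replacing sheets by planes.}
As $t$ approaches $\partial\Omega$, we have $|v|\to\infty$ and $g\to0$. Extended by zero, $g$ is thus continuous, and it is $e(w)$-Lipschitz on $U$. Test functions for $\dd_B$ are bounded by $5r$.

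If $g(u_I)\le10r\,e(w)$, we discard the sheet, at a cost $\lesssim e(w)r^{d+2}$ in $\dd_B$. Otherwise $g\ge g(u_I)/2>0$ on $U$, so $U\subset\Omega$. We then replace $g$ by the constant $g(u_I)$, and $\Gamma$ by its first-order Taylor polynomial at $u_I$. The result is a flat measure, and by \eqref{eqn:ew} the cost is again $\lesssim e(w)r^{d+2}$. Integrating over $w$ and summing over $I$ in \eqref{eqn:sheets} proves (a).
\end{proof}

\begin{lemma}[Bounded noise produces a single sheet]\label{lem:thin}
For each $R\ge1$ there is $r_R>0$ with the following property. If $r\le r_R$, there is a $d$-plane $L_*$ such that
\[
\dist(F(y),L_*)\le C_R\big(\epsilon_{R+1}(u)+ar^2\big)
\]
for all $y\in B(u,R)$ with $F(y)\in B(u,5r)$.
\end{lemma}
\begin{proof}
Constants in this proof may depend on $R$. We may assume that $d<D$ and that there is such a point $y_0$. On $B(u,R+1)$ we have $\pi_y\ge c\,m|_{B(u,1)}$. By Lemma \ref{lem:post}(c), there is a $d$-dimensional subspace $V$ with
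\begin{equation}\label{eqn:mono}
v\cdot J(y)v\ge c_1|v|^2\qquad(v\in V,\ y\in B(u,R+1)).
\end{equation}
On the same ball, $|J|\le C$. Lemmas \ref{lem:defect} and \ref{lem:rank} give $|\nabla J|\le Ca$ and $\kappa_{d+1}\le C\epsilon_{R+1}(u)$ there.

Let $y_1$ be another point as in the statement. Put $h_0=y_1-y_0$ and $y_t=y_0+th_0$. Since $J$ is positive semidefinite and bounded,
\[
\int_0^1|J(y_t)h_0|^2dt\le C\int_0^1h_0\cdot J(y_t)h_0\,dt=C\,h_0\cdot\big(F(y_1)-F(y_0)\big)\le Cr .
\]
So $|F(y_t)-F(y_0)|\le C\sqrt r$ for $0\le t\le1$.

By \eqref{eqn:mono}, the map $v\mapsto P_VF(y_t+v)$ is a diffeomorphism of the open unit ball of $V$ onto a set containing the open ball of radius $c_1$ about $P_VF(y_t)$. Let $\tau_i=P_VF(y_i)$. For small $r$ and $|\tau-\tau_0|\le10r$, there is thus a unique smooth solution $v(t,\tau)$ of $P_VF(y_t+v)=\tau$ in that unit ball. Put
\[
\Gamma(t,\tau)=F\big(y_t+v(t,\tau)\big).
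\]
Then $\Gamma(1,\tau_1)=F(y_1)$ and $|\partial_\tau^2\Gamma|\le Ca$. Let $L_*=F(y_0)+J(y_0)V$, the tangent plane of $\Gamma(0,\cdot)$ at $\tau_0$. It does not depend on $y_1$, and $\dist(\Gamma(0,\tau_1),L_*)\le Car^2$.

It remains to show that $|\partial_t\Gamma|\le C\kappa_{d+1}$. We have $\partial_t\Gamma=Jh$, where $h=h_0+\partial_tv$ satisfies $|h|\le C$ and $P_VJh=0$. We may assume $\kappa_{d+1}\le c_1/2$, since the bound is trivial otherwise. Write $J=J'+J''$, where $J'$ has rank $d$ and $|J''|=\kappa_{d+1}$. Then \eqref{eqn:mono} holds for $J'$ with $c_1/2$ in place of $c_1$. So the range of $J'$ is $J'V$, and $|z|\le C|P_Vz|$ on this range. Therefore
\[
|J'h|\le C|P_VJ'h|=C|P_VJ''h|\le C\kappa_{d+1},
\]
which gives the bound on $Jh$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inverse}]
If $d$ is not an integer, Lemma \ref{lem:rank}, \eqref{eqn:epsavg} and \eqref{eqn:scaling} give $b(\sigma)\gtrsim\sigma$, and \eqref{eqn:inverse} follows.

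Let $d$ be an integer. We will choose a constant $R$ and prove that, at unit scale, for all $u\in S$ and $0<r\le1$,
\begin{equation}\label{eqn:local}
\alpha(u,r)\lesssim r^{-d-1}\dd_{B(u,5r)}(m,\nu)+r^{-1}\epsilon_{R+1}(u)+r\,a(u).
\end{equation}
To see that this suffices, let $\Xi$ be an optimal coupling of $m$ and $\nu$. For any ball $B$,
\[
\dd_B(m,\nu)\le\int|x-z|\big(\mathbf 1_B(x)+\mathbf 1_B(z)\big)\,\Xi(dx,dz).
\]
By \eqref{eqn:unit}, the first term in \eqref{eqn:local} has $m$-integral $\lesssim W_1(\nu,m)/r$. So does the second, by \eqref{eqn:epsavg}. Now \eqref{eqn:scaling} gives \eqref{eqn:inverse}.

If $r$ is bounded below, \eqref{eqn:local} follows from $\alpha(u,r)\le r^{-d-1}\alpha(u,1)$. So let $r\le\min\{r_R,1/10\}$, and let $\eta>0$ be any upper bound for the right side of \eqref{eqn:local}. Dilate space by $1/r$ about $u$ and multiply all measures by $r^{-d}$, keeping their names. The bounds \eqref{eqn:unit} are preserved. Write $B_j=B(u,j)$. By Lemmas \ref{lem:sheets} and \ref{lem:thin},
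\begin{gather}
\dd_{B_5}(m,\nu)\le\eta,\qquad\dd_{B_5}(m,\tilde\nu)\lesssim\eta,\label{eqn:close}\\
\nu\{z\in B_5:\dist(z,L_*)>C_R\eta\}\le Ce^{-cR^2}.\label{eqn:outliers}
\end{gather}
We must show that $m$ is within $C\eta$ of a flat measure in $\dd_{B_1}$.

\medskip\noindent\textbf{Step 1: most of $m$ is near $L_*$.}
Let $M\ge2C_R$ be a constant. We may assume $M\eta\le1$, since $\alpha\lesssim1$. Test the first bound in \eqref{eqn:close} with
\[
\min\big\{(\dist(z,L_*)-M\eta/2)_+,\ M\eta/2,\ (5-|z-u|)_+\big\}.
\]
Together with \eqref{eqn:outliers}, this gives
\begin{equation}\label{eqn:most}
m\{z\in B_3:\dist(z,L_*)>M\eta\}\le Ce^{-cR^2}+2/M<c_* .
\end{equation}
Here $c_*\le1/C_0$ is a constant from Step 2 that depends only on $d$ and $C_0$. We obtain the last inequality by choosing first $R$ and then $M$. Since $m(B_1)\ge1/C_0$, it follows that $\dist(u,L_*)\le2$.

\medskip\noindent\textbf{Step 2: a plane close to $S$ is close to $L_*$.}
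For a plane $L'$ that meets $B_1$, put
\[
t(L')=\sup_{L'\cap B_2}\dist(\cdot,L_*)\le4,\qquad
\delta(L')=\int_{L'\cap B_2}\dist(z,S)\,d\calH^d .
\]
We claim that
\begin{equation}\label{eqn:faint}
t(L')\le4M\eta+C\delta(L').
\end{equation}
Let $t=t(L')>0$. On the disc $L'\cap B_2$, whose radius is at least $\sqrt3$, the function $\dist(\cdot,L_*)$ is the norm of an affine map and is bounded by $t$. It is therefore $t$-Lipschitz there, and so it is at least $t/2$ on a subset of area $\gtrsim1$.

Suppose that $\delta(L')\le ct$ for a small $c$. Then half of this subset is within $t/8$ of $S$. Choose $\gtrsim t^{-d}$ points in that half which are $t$-separated, and for each of them take the ball of radius $t/8$ about a nearest point of $S$. These balls are disjoint, lie in $B_3$, and have distance at least $t/4$ from $L_*$. By \eqref{eqn:unit}, their total $m$-mass is at least a constant $c_*=c_*(d,C_0)$. Now \eqref{eqn:most} forces $t/4\le M\eta$. This proves \eqref{eqn:faint}.

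\medskip\noindent\textbf{Step 3: merging the planes.}
Let $\Pi_1$ be the restriction of $\Pi$ to the planes that meet $B_1$, and let $\theta_*$ be its mass. Test the second bound in \eqref{eqn:close} with $(5-|z-u|)_+$, and then with $\min\{\dist(z,S),(5-|z-u|)_+\}$. This gives $\theta_*\lesssim1$ and $\int\delta\,d\Pi_1\lesssim\eta$. By \eqref{eqn:faint}, $\int t\,d\Pi_1\lesssim\eta$.

We have $\dd_{B_1}(\calH^d|_{L'},\calH^d|_{L_*})\lesssim t(L')$. This is Lemma \ref{lem:flat}(a) when $t(L')$ is small, and it is trivial otherwise. Hence $\dd_{B_1}(\tilde\nu,\theta_*\calH^d|_{L_*})\lesssim\eta$. With \eqref{eqn:close}, this proves \eqref{eqn:local}.
\end{proof}

\subsection{Proof of the main results}\label{sec:proofmain}
\begin{proof}[Proof of Theorem \ref{thm:main}]
For $0\le s\le1$ put $h_n=n^{-1/(d+2s)}$, so that $v_n(h_n)=h_n^{1+s}$. Since $v_n$ is nonincreasing,
\begin{equation}\label{eqn:balance}
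\inf_{0<\sigma\le1}\big(\sigma^{1+s}+v_n(\sigma)\big)\asymp h_n^{1+s}=n^{-\frac{1+s}{d+2s}}.
\end{equation}
Part 1 follows from Theorem \ref{thm:biasvar} and \eqref{eqn:balance}, with $s=1$ and $s=0$.

In parts 2 and 3, Theorem \ref{thm:direct} shows that the third condition implies the second. Theorem \ref{thm:biasvar} shows that the second implies the first. For part 3 take $\sigma=h_n$. For part 2 take $\sigma=\Lambda n^{-1/d}$, and let $n\to\infty$ and then $\Lambda\to\infty$.

Suppose that $\calR_n=o(n^{-1/d})$. By Theorem \ref{thm:biasvar}, there are $\sigma_n\le1$ with $b(\sigma_n)+v_n(\sigma_n)=o(n^{-1/d})$. In particular $n^{1/d}\sigma_n\to\infty$. Apply \eqref{eqn:inverse} with $\sigma=\sigma_n$ and $(n+1)^{-1/d}\le r\le n^{-1/d}$. Since $\alpha^*$ is bounded, $\abar(r)\to0$. This completes part 2.

Suppose next that $\calR_n=O(h_n^{1+s})$, where $0<s<1$. There are $\sigma_n\le1$ with $b(\sigma_n)+v_n(\sigma_n)=O(h_n^{1+s})$. Since $h_n^{1+s}=o(n^{-1/d})$ and $d>2$, the bound on $v_n$ forces $\sigma_n\ge ch_n$. Hence there is a constant $C_1$ such that
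\[
\text{for every small }h\text{ there is }\sigma\in[h,1]\text{ with }b(\sigma)\le C_1h^{1+s}.
\]
Let $M(r)=\sup_{t\ge r}t^{-s}\abar(t)$, which is finite for each $r>0$. Fix $\vartheta\in(0,1)$. For small $t\ge r$, use the last display with $h=t/\vartheta$. Then $\alpha^*(\sigma)\le2M(r)\sigma^s$, and \eqref{eqn:inverse} gives
\[
t^{-s}\abar(t)\le CC_1\vartheta^{-1-s}+2C\vartheta^{1-s}M(r).
\]
Choose $\vartheta$ so that $2C\vartheta^{1-s}\le1/2$. For $t$ bounded away from zero the left side is bounded. Thus $M(r)\le C_2+M(r)/2$, with $C_2$ independent of $r$. So $M$ is bounded, which completes part 3.

In part 4, the upper bound follows from Theorems \ref{thm:biasvar} and \ref{thm:direct}. For $s=1$ the lower bound is part 1. For $s<1$, take $r=\vartheta\sigma$ in \eqref{eqn:inverse} to get
\[
c\,\vartheta^s\sigma^s\le\frac{b(\sigma)}{\vartheta\sigma}+C\vartheta\sigma^s .
\]
A small fixed $\vartheta$ yields $b(\sigma)\ge c\sigma^{1+s}$, and Theorem \ref{thm:biasvar} and \eqref{eqn:balance} apply.

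The last assertion follows from parts 1 and 3, because $s\mapsto(1+s)/(d+2s)$ is an increasing bijection from $[0,1]$ onto $[1/d,2/(d+2)]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:manifold}]
By Theorem \ref{thm:main}, $\abar(r)=O(r^{s'})$ for some $s'\in(\gamma,s)$. So $d$ is an integer, and $\sum_{j\ge0}2^{j\gamma}\alpha(x,2^{-j})$ is $p_0$-integrable. For large $M$, the set $E\subset S$ on which this sum is at most $M$ has mass at least $1-\epsilon$. Constants below may depend on $M$ and $\gamma$.

For $x\in E$ and large $j$, apply Lemma \ref{lem:flat} to the minimizers for $\alpha(x,2^{-j-1})$ and $\alpha(x,2^{-j})$. Their densities and directions differ by $O(2^{-j\gamma})$, and their planes approach $x$. They therefore converge to a flat measure $\lambda_x=\theta(x)\calH^d|_{L_x}$ with $x\in L_x$ and $\theta(x)\asymp1$. Summing the bounds of Lemma \ref{lem:flat}(a) gives
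\[
\dd_{B(x,r)}(p_0,\lambda_x)\le Cr^{d+1+\gamma}
\]
for small $r$, uniformly on $E$. In particular $\theta(x)$ is the $d$-dimensional density of $p_0$ at $x$.

For nearby $x,x'\in E$, apply Lemma \ref{lem:flat}(b) to $\lambda_x$ and $\lambda_{x'}$ on $B(x,2|x-x'|)$. We obtain
\[
\dist(x,L_{x'})\le C|x-x'|^{1+\gamma},\qquad
\angle(L_x,L_{x'})+|\theta(x)-\theta(x')|\le C|x-x'|^\gamma .
\]
In a ball of a fixed small radius about $x_0\in E$, the set $E$ is thus a graph over a subset of $L_{x_0}$, and the planes $L_x$ define a $C^{1,\gamma}$ Whitney jet. Whitney's extension theorem \cite[Chapter VI]{stein} places this piece on a $C^{1,\gamma}$ graph. Finitely many such balls cover $E$. By differentiation of measures on these graphs, $p_0|_E=\theta\,\calH^d|_E$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
We use the minimum distance method of Yatracos \cite{yatracos}. From half of the data, form the IDM laws $\nuhat^j$ with bandwidths $2^{-j}$, $0\le j\le\log_2n$. Let $f_{ij}$ be a $1$-Lipschitz function attaining $W_1(\nuhat^i,\nuhat^j)$, and let $\phat'$ be the empirical distribution of the other half. Select the index $\hat k$ that minimizes $\max_{i,j}|\nuhat^k(f_{ij})-\phat'(f_{ij})|$ over $k$. The triangle inequality gives
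\[
W_1(\nuhat^{\hat k},p_0)\le3\min_kW_1(\nuhat^k,p_0)+2\max_{i,j}|\phat'(f_{ij})-p_0(f_{ij})| .
\]
The last term has mean $\lesssim n^{-1/2}\log n\lesssim n^{-2/(d+2)}$. One candidate bandwidth is within a factor $2$ of $n^{-1/(d+2s)}$, so Theorems \ref{thm:biasvar} and \ref{thm:direct} give the upper bound.

For large $C_0$ and $M$, the class contains the densities on a $d$-dimensional cube that lie in a fixed $s$-H\"older ball and have a fixed positive lower bound. Indeed, $\alpha(x,r)=O(r^s)$ outside a boundary layer of mass $O(r)$. Niles-Weed and Berthet \cite{nwb} proved that the minimax $W_1$ risk over such densities is at least $cn^{-(1+s)/(d+2s)}$.
\end{proof}

\end{document}
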